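\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Performance Forces Alignment,\\ and When Alignment Forces Stitching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models that perform well tend to have aligned kernels, and models with aligned kernels are expected to be interchangeable under stitching. We show that both implications are governed by learning-theoretic complexity. First, take any class of representations and a similarity task with a Gaussian perturbation. With high probability, the squared distance between any two kernels, in the norm defined by the perturbation, is at most a constant times the sum of their excess risks. No convexity, realizability or uniqueness is assumed. For every class, the best constant is of the order of its Gaussian width. Second, kernel alignment controls the stitching error of Lipschitz heads, uniformly in the dimension, if and only if the stitched models are learnable from a dimension-free number of samples. The relevant parameter is the number $k$ of directions that the head reads. Up to the dependence on the accuracy, the critical misalignment is $1/k$, certifying that a good stitcher exists takes $\sqrt k$ samples, and finding one takes $k$ pairs of features or between $k$ and $k^2$ labels. All these exponents are sharp.
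\end{abstract}

\section{Introduction}

Networks that are trained separately, even on different modalities, often arrange their inputs in similar ways. \citet{huh} reported that this similarity grows with performance, and conjectured that good models approach one common kernel. This is the \textit{Platonic representation hypothesis}. Similarity is usually measured in one of two ways. Kernel alignment compares the inner products that two representations assign to pairs of inputs \citep{cristianini,kornblith}. Stitching feeds one representation, through a simple map, to the remaining layers of the other model, called its head, and records the loss in performance \citep{lenc,bansal}. The picture behind this literature is a chain of two implications,
\[
\text{good performance}\ \Longrightarrow\ \text{kernel alignment}\ \Longrightarrow\ \text{small stitching error}.
\]
\citet{insulla} proposed to study these notions with the tools of learning theory. We take up that proposal for both implications.

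The first implication is known when the optimal representation can be identified. \citet{huh} treat contrastive learners that can represent the pointwise mutual information kernel exactly, and \citet{ziyin} treat deep linear networks. \citet{yamins} study minimal solutions of hard tasks. \citet{balestriero} allow general encoders, but consider exact minimizers and assume that they are unique up to rotation. Practical model classes are nonconvex and misspecified, and practical models are only nearly optimal.

For the second implication, \citet{insulla} bound the stitching error of a Lipschitz head by the residual of a linear regression of one representation on the other. They point out that this residual differs from kernel alignment, and suggest that kernel alignment is a stronger notion of similarity than stitching. Their bound involves the trace of the residual covariance, whereas kernel alignment controls only its Frobenius norm. Passing between the two costs a factor that grows with the dimension. The same factor appears in the comparison of kernel and Procrustes distances by \citet{harvey}. Dimension-free results are available for linear readouts \citep{gulp,harvey,fingerprint} and for estimating the kernel distance itself \citep{xiong}, and \citet{almudevar} describe exact stitching through usable information. To our knowledge, it was not known for which nonlinear heads kernel alignment gives a dimension-free guarantee.

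We obtain the following results.
\begin{enumerate}[label=(\alph*),left=0pt]
\item We show that performance forces alignment for generic tasks, whatever the architecture (Theorem~\ref{thm:generic}).
\begin{itemize}[left=0pt]
\item After a Gaussian perturbation of the task, squared misalignment is bounded linearly by excess risk, simultaneously for all models in the class.
\item The constant is proportional to the Gaussian width of the class of kernels. A matching lower bound holds for every class.
\end{itemize}
\item We show that alignment forces stitching exactly when stitching is learnable (Theorem~\ref{thm:main}).
\begin{itemize}[left=0pt]
\item Both properties hold if and only if the head is uniformly close to a function of boundedly many linear projections. This covers networks whose first layer has bounded Frobenius norm. It excludes max-pooling and some shallow ReLU networks with bounded spectral norms.
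\item If the head needs $k$ projections, the empirical kernel distance certifies stitching from about $\sqrt k$ samples. In the worst case, no other statistic does better.
\item Learning the stitcher from labels can take quadratically more samples than learning it from paired features.
\end{itemize}
\end{enumerate}

\paragraph{Structure of the paper} Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:perf} treats the first implication. Section~\ref{sec:stitch} treats the second and combines the two. Section~\ref{sec:concl} concludes, and the lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Setup} As in \citet{insulla}, $(\cX,\mu)$ is the joint probability space of all modalities. A \textbf{representation} is a measurable map $f:\cX\to\Sph\subset\R^d$, which may read only one modality. Features thus have unit norm, as is usual for contrastive embeddings. Two representations of different dimensions are compared by padding the shorter one with zeros, and a head ignores any added coordinates.

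\paragraph{Kernel alignment} The kernel of $f$ is $K_f(x,x')=\ip{f(x)}{f(x')}$, and we write $K_q=K_{f_q}$. Norms and inner products of kernels are taken in $L^2(\mu\otimes\mu)$, so $\|K_f\|\le1$. The \textbf{kernel alignment} and the \textbf{kernel distance} are
\[
A=\frac{\ip{K_1}{K_2}}{\|K_1\|\,\|K_2\|},\qquad \Delta=\|K_1-K_2\|.
\]
We always have $\|K_2\|^2(1-A^2)=\min_c\|K_2-cK_1\|^2\le\Delta^2$. A pair is \textbf{balanced} if $\|K_1\|=\|K_2\|$, which is the normalization under which \citet{insulla} identify kernel and distance alignment. For a balanced pair,
\begin{equation}\label{eq:balanced}
\Delta^2=2\|K_2\|^2(1-A)\le2(1-A).
\end{equation}
Given independent samples $x^1,\dots,x^n$ from $\mu$, we set $\widehat\Delta^2=n^{-2}\sum_{i,j}(K_1-K_2)^2(x^i,x^j)$. The diagonal terms vanish, so $\E\widehat\Delta^2\le\Delta^2$.

\paragraph{Stitching} A \textbf{head} is a $1$-Lipschitz map $g:\R^d\to\R^t$ with $g(0)=0$. Any Lipschitz map takes this form after a shift and a scaling. A \textbf{stitcher} is a measurable map $s:\R^d\to\R^d$, and its error is
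\[
e_g(s)=\big(\E\|g(s(f_1(x)))-g(f_2(x))\|^2\big)^{1/2}.
\]
For labels $y$ and the risk $\cR(h)=\E\|h(x)-y\|^2$, the triangle inequality gives
\begin{equation}\label{eq:risk}
\cR(g\circ s\circ f_1)^{1/2}\le\cR(g\circ f_2)^{1/2}+e_g(s),
\end{equation}
with equality when $y=g(f_2(x))$. So $e_g(s)$ is the cost of stitching on the least favorable task. We write $e_g^*=\min_{U\in O(d)}e_g(U)$. Orthogonal stitchers suffice for our upper bounds, while our lower bounds hold for all measurable stitchers.

\paragraph{Notation} For a matrix $W$, the Schatten norm $\|W\|_p$ is the $\ell_p$ norm of its singular values. In particular $\|W\|_4^2=\|W^TW\|_F$ and $\|W\|_4\le\|W\|_F$. We write $a\wedge b=\min(a,b)$. The letters $c$ and $C$ denote positive universal constants.

\section{Alignment from Performance}\label{sec:perf}

In a nonconvex class, two unrelated representations can be tied for the best risk. Performance therefore cannot force alignment for every task. We show that it does so for most tasks, with an optimal constant.

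\subsection{Generic similarity tasks}

\paragraph{Objectives} Let $\cF$ be any class of representations. It may mix architectures, dimensions and modalities. To avoid questions of measurability we take it countable, for instance by using rational weights. A similarity task is a function $T(x,x')$, and we consider objectives
\begin{equation}\label{eq:objective}
\cL(f)=\Omega_0(f)-\ip{T}{K_f}.
\end{equation}
Let $T$ be the density of positive pairs with respect to $\mu\otimes\mu$. Up to scaling, the choice $\Omega_0(f)=\frac12\|K_f\|^2$ gives the spectral contrastive loss \citep{haochen}. The choice $\Omega_0(f)=\tau\,\E_x\log\E_{x'}e^{K_f(x,x')/\tau}$ gives InfoNCE at temperature $\tau$ with infinitely many negatives \citep{wang}. Any penalty can be added to $\Omega_0$, such as the least weight norm needed to implement $f$.

\paragraph{Perturbation} Let $T=T_0+G$, where $T_0\in L^2(\mu\otimes\mu)$ is arbitrary and $G$ is centered Gaussian with bounded covariance operator $\Gamma$. Precisely, $G_f=\ip{G}{K_f}$ is a centered Gaussian process with $\E G_fG_{f'}=\ip{K_f}{\Gamma K_{f'}}$. Absorbing $T_0$ into the first term, we write
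\[
\cL(f)=\Omega(f)-G_f,\qquad \cE(f)=\cL(f)-\inf_{\cF}\cL .
\]
We require only that $\Omega:\cF\to(-\infty,\infty]$ is deterministic, bounded below and somewhere finite. The value $\infty$ excludes a model. Define the \textbf{Gaussian width} and the weighted kernel distance by
\[
w=\E\sup_{f\in\cF}G_f,\qquad \Delta_\Gamma(f,f')=\|\Gamma^{1/2}(K_f-K_{f'})\|.
\]
The \textbf{alignment constant} $\Lambda\in[0,\infty]$ is the infimum of the $\lambda>0$ such that
\[
\Delta_\Gamma(f,f')^2\le\lambda\,\big(\cE(f)+\cE(f')\big)\quad\text{for all }f,f'\in\cF .
\]

\subsection{Alignment bounds with excess risk}

\begin{thm}\label{thm:generic}
Suppose $w<\infty$. For every $\Omega$ and every $\lambda>0$, we have $\Pp(\Lambda>\lambda)\le72\,w/\lambda$. This is optimal for every $\cF$ and $\Gamma$, in the sense that
\[
2w\ \le\ \sup_{\Omega}\ \sup_{\lambda>0}\ \lambda\,\Pp(\Lambda>\lambda)\ \le\ 72\,w .
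\]
\end{thm}

\begin{proof}
We move the task along a random circle, on which the problem becomes one-dimensional. Discard the models with $\Omega(f)=\infty$, which can only decrease $w$. Let $\tilde G$ be an independent copy of $G$ and put
\[
G_f(\theta)=G_f\cos\theta+\tilde G_f\sin\theta .
\]
Dots denote derivatives in $\theta$. For each $\theta$, the pair $(G(\theta),\dot G(\theta))$ has the law of $(G,\tilde G)$.

\emph{A convex function.} Since $w<\infty$, both processes are almost surely bounded. Fix such an outcome. The function $M(\theta)=\sup_fG_f(\theta)$ is continuous. Choose $V$ with $\ddot V=M$, and set
\[
\psi_f(\theta)=G_f(\theta)-\Omega(f)+V(\theta),\qquad\psi=\sup_f\psi_f .
\]
Then $\ddot\psi_f(\theta)=M(\theta)-G_f(\theta)\ge0$, so each $\psi_f$ is convex, and $\psi$ is finite and convex. Since $\psi-V$ is $2\pi$-periodic, the distributional second derivative $\nu$ of $\psi$ is a periodic nonnegative measure with mass $\int_0^{2\pi}M$ per period. The excess risk of $f$ for the task at angle $\theta$ is $\cE_\theta(f)=\psi(\theta)-\psi_f(\theta)$.

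\emph{Few angles are bad.} Fix $u>0$. Call $\theta$ bad if there are $f,f'$ such that
\[
p:=\dot G_f(\theta)-\dot G_{f'}(\theta)>0\qquad\text{and}\qquad \cE_\theta(f)+\cE_\theta(f')<p^2/u .
\]
In that case let $\rho=2p/u$. Bound $\psi(\theta+\rho)$ from below by the tangent of $\psi_f$ at $\theta$, and $\psi(\theta-\rho)$ by the tangent of $\psi_{f'}$. This gives
\[
\psi(\theta+\rho)+\psi(\theta-\rho)-2\psi(\theta)>\rho p-p^2/u=\rho p/2 .
\]
The left side equals $\int(\rho-|\theta'-\theta|)_+\,d\nu(\theta')$. It is therefore at most $\rho\,\nu(I)$, where $I=(\theta-\rho,\theta+\rho)$. Hence $\nu(I)>p/2=u|I|/8$.

These intervals have uniformly bounded length, say at most $\ell$. Any compact set of bad angles in $[0,2\pi N]$ is covered by finitely many of them, which can be chosen so that no point lies in more than two. Its Lebesgue measure is thus at most $(16/u)\,\nu([-\ell,2\pi N+\ell])$. The bad set is periodic, so letting $N\to\infty$ shows that its measure in one period is at most $(16/u)\int_0^{2\pi}M$. Every angle is equally likely to be bad. Taking expectations, we get
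\[
\Pp(0\text{ is bad})\le16\,w/u .
\]

\emph{Upper bound.} Condition on an outcome of $G$ with $\Lambda>\lambda$. Pick $f,f'$ with $\Delta_\Gamma(f,f')^2>\lambda(\cE(f)+\cE(f'))$. The variable $\tilde G_f-\tilde G_{f'}$ is centered Gaussian with standard deviation $\Delta_\Gamma(f,f')$. With probability at least $1/2$ its absolute value exceeds $\frac23\Delta_\Gamma(f,f')$, and then $0$ is bad for $u=4\lambda/9$. Therefore $\frac12\Pp(\Lambda>\lambda)\le36\,w/\lambda$.

\emph{Lower bound.} Let $\Omega=0$ on a finite set $\cF_0\subseteq\cF$ and $\Omega=\infty$ elsewhere. On $\cF_0$, write $G_f=\ip{\xi}{a_f}$ with $\xi$ a finite-dimensional standard Gaussian vector of density $\varphi$. Then $\|a_f-a_{f'}\|=\Delta_\Gamma(f,f')$. The function $\Phi(\xi)=\max_{\cF_0}\ip{\xi}{a_f}$ is linear on each of finitely many polyhedral cones. Across a facet $F$ shared by the cones of $f$ and $f'$, its gradient jumps by the normal vector $a_f-a_{f'}$, whose length we call $\delta_F$. Homogeneity and the divergence theorem on each cone give
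\[
\E\Phi(\xi)=\E\ip{\xi}{\nabla\Phi(\xi)}=\sum_F\delta_F\int_F\varphi .
\]
If $\xi$ lies in one of these two cones at distance less than $\delta_F/\lambda$ from $F$, then $\cE(f)+\cE(f')=|\ip{\xi}{a_f-a_{f'}}|<\delta_F^2/\lambda$, so $\Lambda>\lambda$. Fix a compact subset of the relative interior of each facet. For large $\lambda$, the slabs of half-width $\delta_F/\lambda$ over these sets are disjoint, and each lies in the two adjacent cones. Exhausting the facets, we obtain
\[
\liminf_{\lambda\to\infty}\lambda\,\Pp(\Lambda>\lambda)\ge2\sum_F\delta_F\int_F\varphi=2\,\E\max_{\cF_0}G_f .
\]
The supremum of the right side over $\cF_0$ is $2w$.
\end{proof}

\paragraph{White noise} Let $\Gamma=\sigma^2I$ with $\sigma>0$. Then $\Delta_\Gamma=\sigma\Delta$ and $w=\sigma\mathfrak G$, where $\mathfrak G$ is the usual Gaussian width of $\{K_f:f\in\cF\}$. If $\mathfrak G<\infty$, then $\Lambda$ is almost surely finite. The kernels of all minimizing sequences are then Cauchy and have a common limit $K_*$. With probability at least $1-\eta$,
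\begin{equation}\label{eq:platonic}
\|K_f-K_*\|^2\le\frac{72\,\mathfrak G}{\sigma\eta}\,\cE(f)\quad\text{for all }f\in\cF .
\end{equation}
So a Platonic kernel exists, and every model approaches it as its performance improves, however it was trained.

For example, suppose there are $N$ equally likely objects, and each entry of $T$ receives independent noise of standard deviation $\varsigma$. Then $\sigma=\varsigma/N$. Kernel matrices are positive semidefinite with trace $N$, and a standard Gaussian matrix has expected spectral norm at most $2\sqrt N$. Hence $\mathfrak G\le2\sqrt N$, and the constant in \eqref{eq:platonic} is at most $144N^{3/2}/(\varsigma\eta)$ for every class.

\paragraph{Smooth noise} If $\Gamma$ has finite trace, then $w\le\E\|G\|\le\sqrt{\Tr\Gamma}$, whatever the class. Suppose the kernels satisfy a source condition $K_f=\Gamma^rv_f$ with $r>0$ and $\|v_f\|\le B$. H\"older's inequality gives $\Delta\le(2B)^{1/(2r+1)}\Delta_\Gamma^{2r/(2r+1)}$. Again $K_*$ exists, and with probability at least $1-\eta$,
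\[
\|K_f-K_*\|\le(2B)^{\frac1{2r+1}}\Big(\frac{72\sqrt{\Tr\Gamma}}{\eta}\,\cE(f)\Big)^{\frac r{2r+1}}\quad\text{for all }f\in\cF .
\]
If $T$ has to be a probability density, and is one with probability $q>0$, then conditioning on this event changes the failure probability to at most $\eta/q$.

\begin{rem}
That random perturbations break ties is classical. Examples are the isolation lemma \citep{mvv}, the uniqueness of Gaussian maximizers \citep{kim}, the stability of near-minimizers over Donsker classes \citep{caponnetto}, and generic quadratic growth in semi-algebraic optimization \citep{drusvyatskiy}. Theorem~\ref{thm:generic} gives quadratic growth at all scales at once, over an arbitrary set, with the optimal constant. Its proof combines the Gaussian rotation of Maurey and Pisier \citep{pisier} with the covering argument of Hardy and Littlewood.
\end{rem}

\section{Stitching: Alignment Suffices Exactly for Learnable Heads}\label{sec:stitch}

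We now ask what a small kernel distance implies for a given head. We first define the complexity of a head, then bound its stitching error, and finally show that this complexity characterizes both stitching and learning.

\subsection{The index of a head}

\paragraph{Index} For $\gamma>0$, the \textbf{index} $k_g(\gamma)$ is the least rank of an orthogonal projection $P$ such that
\[
z,z'\in\Sph,\quad Pz=Pz'\qquad\Longrightarrow\qquad\|g(z)-g(z')\|\le\gamma .
\]
A head of small index is uniformly close to a multi-index model, also called a linear junta \citep{de}. We always have $k_g(\gamma)\le d$.

\paragraph{Domination} Given $a\ge0$ and a matrix $W$, we say that $g$ is \textbf{$(a,W)$-dominated} if
\[
\|g(z)-g(z')\|\le a+\|W(z-z')\|\quad\text{for all }z,z'\in\Sph .
\]
A network $g(z)=h(W_1z)$ whose later layers $h$ are $\kappa$-Lipschitz is $(0,\kappa W_1)$-dominated. The two notions control each other.

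\begin{lem}\label{lem:index}
If $P$ is a projection as in the definition of $k_g(\gamma)$, then $g$ is $(2\gamma,P/(2\gamma))$-dominated. If $g$ is $(a,W)$-dominated, then $k_g(a+\gamma)\le(2\|W\|_p/\gamma)^p$ for all $1\le p<\infty$.
\end{lem}

\begin{rem}\label{rem:examples}
A bound on $\kappa\|W_1\|_F$ thus bounds the index independently of width and depth. Spectral norms do not. Suppose $g$ varies by at least $1/2$ along each of $N$ pairwise orthogonal chords $z_j-z_j'$ of the sphere. Lemma~\ref{lem:index} with $\gamma=1/8$ gives $\|P(z_j-z_j')\|\ge1/16$, while orthogonality gives $\sum_j\|P(z_j-z_j')\|^2\le4\operatorname{rank}P$. Hence $k_g(1/8)\ge N/1024$.

For max-pooling, $g(z)=\max_jz_j$ with $d\ge2$, the chords from $e_j$ to $-e_j$ give $N=d$. The head $g(z)=\|z\|_1/\sqrt d$ is a one-hidden-layer ReLU network whose layers have spectral norm $\sqrt2$. If $d\ge32$ is a power of two, the chords from $(e_j,0)$ to $(0,h_j)$, with $h_j$ the normalized Hadamard columns, give $N=d/2$.
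\end{rem}

\subsection{Error bounds from population and empirical kernels}

The first lemma is the population form of an inequality from low-rank matrix recovery \citep[Lemma~6]{ge}.

\begin{lem}\label{lem:procrustes}
Let $(Z_1,Z_2)$ be a pair of bounded random vectors in $\R^d$, and let $(Z_1',Z_2')$ be an independent copy. Let $U\in O(d)$ be a Procrustes rotation, meaning that $\E[UZ_1Z_2^T]$ is symmetric and positive semidefinite. Then
\[
\big\|\E(UZ_1-Z_2)(UZ_1-Z_2)^T\big\|_F^2\le2\,\E\big(\ip{Z_1}{Z_1'}-\ip{Z_2}{Z_2'}\big)^2 .
\]
\end{lem}

A sample of size $n$ contains about $n^2$ pairs, yet it cannot reveal a value of $\Delta^2$ much below $1/n$, because the discrepancy may come from rare inputs. The next lemma shows that rare inputs are the only obstacle.

\begin{lem}\label{lem:removal}
Let $h:\cX\times\cX\to[0,1]$ be measurable, let $L>0$, and set $S=\sum_{i,j=1}^mh(x^i,x^{m+j})$ for $2m$ independent samples. With probability at least $1-2e^{-L}$, there is a measurable set $E\subseteq\cX$ with
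\[
\mu(E^c)\le\frac{18L}m,\qquad\iint_{E\times E}h\,d\mu\,d\mu\le\frac{11S+22L}{m^2}.
\]
\end{lem}

\begin{thm}\label{thm:upper}
Let $g$ be an $(a,W)$-dominated head, and let $f_1,f_2$ be any representations.
\begin{enumerate}[label=(\roman*),left=0pt]
\item We have $e_g^*\le a+\|W\|_4(\sqrt2\,\Delta)^{1/2}$.
\item The Procrustes rotation $\widehat U$ of $n$ sample pairs $(f_1(x^i),f_2(x^i))$ satisfies
\[
\big(\E\,e_g(\widehat U)^2\big)^{1/2}\le a+\|W\|_4\big(\sqrt2\,\Delta+4/\sqrt n\big)^{1/2}.
\]
\item Let $n\ge2$, $\eta\in(0,1)$ and $L=\log(2/\eta)$. With probability at least $1-\eta$,
\[
e_g^*\le a+\|W\|_4\big(10\,\widehat\Delta+40\sqrt L/n\big)^{1/2}+15\sqrt{L/n}.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Put $\Sigma_U=\E(Uf_1-f_2)(Uf_1-f_2)^T$. Domination and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
e_g(U)\le a+\Tr(W^TW\Sigma_U)^{1/2}\le a+\|W\|_4\|\Sigma_U\|_F^{1/2}.
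\end{equation}
Together with Lemma~\ref{lem:procrustes}, this proves (i).

For (ii), let $B$ be the second moment matrix of the vector $(f_1,f_2)\in\R^{2d}$, and let hats denote empirical versions. This vector has squared norm $2$, so $\E\|\widehat B-B\|_F\le2/\sqrt n$. Since $\Sigma_U=[U,-I]\,B\,[U,-I]^T$, we have $\|\Sigma_U-\widehat\Sigma_U\|_F\le2\|\widehat B-B\|_F$ for all $U$ simultaneously. Lemma~\ref{lem:procrustes}, applied to the empirical measure, gives $\|\widehat\Sigma_{\widehat U}\|_F\le\sqrt2\,\widehat\Delta$. Hence $\E\|\Sigma_{\widehat U}\|_F\le\sqrt2\,\Delta+4/\sqrt n$, and \eqref{eq:cs} concludes.

For (iii), apply Lemma~\ref{lem:removal} with $h=(K_1-K_2)^2/4$ and $m=\lfloor n/2\rfloor\ge n/3$. Here $S\le n^2\widehat\Delta^2/8$. The kernel distance $\Delta_E$ of the pair $(f_1\mathbf 1_E,f_2\mathbf 1_E)$ therefore satisfies
\[
2\Delta_E^2=8\iint_{E\times E}h\le99\,\widehat\Delta^2+1584\,L/n^2\le\big(10\,\widehat\Delta+40\sqrt L/n\big)^2 .
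\]
Let $U$ be a Procrustes rotation of that pair. As in (i), the set $E$ contributes at most $a+\|W\|_4(\sqrt2\Delta_E)^{1/2}$ to $e_g(U)$. Its complement contributes at most $2\mu(E^c)^{1/2}\le15\sqrt{L/n}$.
\end{proof}

\begin{rem}
The Schatten-4 norm is the right one for every $W$. Let $g(z)=Wz$, with singular values $\omega_j$ and right singular vectors $u_j$. Draw $J=j$ with probability $p_j\propto\omega_j^2$, and let $f_q=\zeta_qu_J$ for independent uniform signs $\zeta_1,\zeta_2$. Then $\Delta^2=2\sum_jp_j^2$. Every stitcher has $e_g(s)^2\ge\sum_jp_j\omega_j^2=\|W\|_4^2\Delta/\sqrt2$, which matches (i) within a factor $\sqrt2$.
\end{rem}

\begin{rem}
For network heads and linear stitchers, a bound like (i) needs no normalization of the features. Let $g(z)=h(Wz)$ with $h$ being $1$-Lipschitz, and let $\Sigma$ be the second moment matrix of the residual of the least squares stitcher $s$. Let $L_q$ be the integral operator of $K_q$, and let $\Pi$ be the orthogonal projection onto the null space of $L_1$. Then $\|\Sigma\|_F=\|\Pi L_2\Pi\|_{HS}\le\min_c\|L_2-cL_1\|_{HS}$. As in \eqref{eq:cs}, we get $e_g(s)^2\le\|W\|_4^2\,\|K_2\|\sqrt{1-A^2}$. The bound of \citet{insulla} uses $\Tr\Sigma$ instead.
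\end{rem}

\subsection{Equivalence with learnability}

Fix a head $g$ on $\R^d$ and $\eps\in(0,1)$. Each of the following quantities refers to the worst case over probability spaces and representations into $\Sph$. Tests and learners know $g$ and may be randomized. Learners may output any predictor $\widehat h$.

\paragraph{Alignment} $n_{\rm align}(\eps)$ is the infimum of the real $n>0$ such that every balanced pair with $1-A\le1/n$ has $e_g^*\le\eps$. No samples are involved.

\paragraph{Certification} $n_{\rm test}(\eps)$ is the least $n$ for which some test, given $n$ pairs $(f_1(x^i),f_2(x^i))$, does the following with probability at least $2/3$. It accepts if $f_2=Uf_1$ for some $U\in O(d)$, and it rejects if $e_g^*>\eps$.

\paragraph{Learning from pairs} $n_{\rm pair}(\eps)$ is the least $n$ for which some learner, given $n$ such pairs, achieves $\E\|\widehat h(f_1(x))-g(f_2(x))\|^2\le\eps^2$ whenever $f_2=Uf_1$ for some $U\in O(d)$.

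\paragraph{Learning from labels} $n_{\rm label}(\eps)$ is the least $n$ for which some learner, given $n$ examples $(f_1(x^i),y^i)$ from any distribution with $\|y\|\le1$, achieves
\[
\E\,\cR(\widehat h\circ f_1)\le\min_{U\in O(d)}\cR(g\circ U\circ f_1)+\eps^2 .
\]
This is the agnostic sample complexity of the class of stitched models.

\medskip
All four lower bounds come from one geometric fact. A head of large index varies along many chords, and most of the variation survives on a large subfamily whose chords can be reflected independently of each other.

\begin{lem}\label{lem:cube}
Let $N=k_g(\gamma)\ge1$.
\begin{enumerate}[label=(\roman*),left=0pt]
\item There are unit vectors $m_j\pm v_j$, $j\le N$, such that the $v_j$ are pairwise orthogonal and $\|g(m_j+v_j)-g(m_j-v_j)\|>\gamma$.
\item For some $M\ge\gamma^2N/128$, there are unit vectors $m_j\pm v_j$, $j\le M$, such that the $v_j$ are pairwise orthogonal, $\ip{v_i}{m_j}=0$ for all $i,j$, and $\|g(m_j+v_j)-g(m_j-v_j)\|>\gamma/2$.
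\end{enumerate}
\end{lem}

\begin{thm}\label{thm:main}
For every head $g$, in any input and output dimension, and every $\eps\in(0,1)$,
\begin{alignat*}{2}
c\,k_g(6\eps)&\le n_{\rm align}(\eps)&&\le C\eps^{-8}\,k_g(\eps/4),\\
c\,\eps\,k_g(6\eps)^{1/2}&\le n_{\rm test}(\eps)&&\le C\eps^{-4}\,k_g(\eps/4)^{1/2},\\
c\,\eps^2\,k_g(6\eps)&\le n_{\rm pair}(\eps)&&\le C\eps^{-8}\,k_g(\eps/4),\\
c\,\eps^2\,k_g(6\eps)&\le n_{\rm label}(\eps)&&\le C\eps^{-8}\,k_g(\eps^2/16)^2 .
\end{alignat*}
Consequently, for any family of heads, if one of $k_g$, $n_{\rm align}$, $n_{\rm test}$, $n_{\rm pair}$, $n_{\rm label}$ is bounded over the family at every $\eps$, then so are the other four.
\end{thm}

\begin{proof}
If the index in an upper bound is zero, then $g$ is constant on the sphere to the required accuracy, and the corresponding quantity is zero. We may therefore assume that the index in each bound is positive.

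\emph{The first three upper bounds.} Let $k=k_g(\eps/4)$. By Lemma~\ref{lem:index}, Theorem~\ref{thm:upper} applies with $a=\eps/2$ and $\|W\|_4=2k^{1/4}/\eps$. Part (i) and \eqref{eq:balanced} give $e_g^*\le\eps$ when $1-A\le\eps^8/(1024k)$. Part (ii) with $\Delta=0$ shows that $g\circ\widehat U$ is a valid learner when $n\ge4096k/\eps^8$. For certification, accept if and only if $\widehat\Delta\le1/n$. This test always accepts when $f_2=Uf_1$. If $n\ge C\sqrt k/\eps^4$ and $\widehat\Delta\le1/n$, the bound in part (iii) with $\eta=1/3$ is at most $\eps$. So a pair with $e_g^*>\eps$ is accepted with probability at most $1/3$.

\emph{The upper bound for labels.} Let $\gamma=\eps^2/16$ and $k=k_g(\gamma)$. Write the corresponding projection as $V^TV$, where $V\in\R^{k\times d}$ has orthonormal rows. For $z,z'\in\Sph$ and $\|y\|\le1$, Lemma~\ref{lem:index} shows that the loss $\ell(z,y)=\|g(z)-y\|^2$ satisfies
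\[
|\ell(z,y)-\ell(z',y)|\le4\|g(z)-g(z')\|\le8\gamma+(2/\gamma)\|V(z-z')\|.
\]
For $u\in\R^k$, define $\tilde\ell(u,y)=\min_{z\in\Sph}\{\ell(z,y)+(2/\gamma)\|u-Vz\|\}$. This function is $(2/\gamma)$-Lipschitz in $u$, and $\ell(z,y)-8\gamma\le\tilde\ell(Vz,y)\le\ell(z,y)$.

We use the vector contraction inequality of \citet{maurer}. If $\phi_1,\dots,\phi_n:\R^k\to\R$ are $\kappa$-Lipschitz, then over any bounded set of tuples $(u_1,\dots,u_n)$,
\[
\E\sup\sum_i\zeta_i\phi_i(u_i)\le\sqrt2\,\kappa\;\E\sup\sum_i\ip{\tau_i}{u_i},
\]
where the $\zeta_i\in\{\pm1\}$ and $\tau_i\in\{\pm1\}^k$ are independent and uniform. By symmetrization applied to $\tilde\ell$, empirical risk minimization over $O(d)$ has expected excess risk at most
\[
8\gamma+\frac{4\sqrt2}{\gamma n}\,\E\sup_U\sum_i\ip{\tau_i}{VUf_1(x^i)}\le8\gamma+\frac{4\sqrt2\,k}{\gamma\sqrt n}.
\]
Here we used $\|VU\|_F=\sqrt k$ and $\E\|\sum_i\tau_if_1(x^i)^T\|_F\le\sqrt{kn}$. The right side is at most $\eps^2$ when $n\ge2^{15}k^2/\eps^8$.

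\emph{The lower bound for alignment.} From now on $\gamma=6\eps$ and $N=k_g(\gamma)$. Take the vectors of Lemma~\ref{lem:cube}(i) and any unit vector $z_0$. Let $J$ be a uniform index and $\zeta_1,\zeta_2$ uniform signs, all independent. According to a fair coin, set either $f_1=f_2=\zeta_1z_0$, or $f_q=m_J+\zeta_qv_J$ for $q=1,2$.

The two representations have the same law, so the pair is balanced. Moreover $\|K_q\|=\|\E f_qf_q^T\|_F\ge\E\ip{z_0}{f_q}^2\ge1/2$. The difference $r=f_1-f_2$ satisfies $\E rr^T=N^{-1}\sum_jv_jv_j^T\preceq I/N$. Since
\[
(K_1-K_2)(x,x')=\ip{r(x)}{f_1(x')}+\ip{f_2(x)}{r(x')},
\]
we get $\Delta\le2/\sqrt N$, and \eqref{eq:balanced} gives $1-A\le8/N$. In the second case of the coin, given $(J,\zeta_1)$, the value $g(f_2)$ is uniform on two points more than $\gamma$ apart. Every stitcher thus has $e_g(s)^2>\gamma^2/8>\eps^2$. Hence $n_{\rm align}(\eps)\ge N/8$.

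\emph{The lower bound for certification.} Take the vectors of Lemma~\ref{lem:cube}(ii). Then $M\ge\eps^2N/4$, and $g$ varies by more than $3\eps$ along each chord. For $\tau\in\{\pm1\}^M$, let $U_\tau\in O(d)$ send each $v_j$ to $\tau_jv_j$ and fix the orthogonal complement of these vectors. Then
\[
U_\tau(m_j\pm v_j)=m_j\pm\tau_jv_j\quad\text{for all }j\le M.
\]
Let $f_1=m_J+\zeta_1v_J$, with $J$ uniform on $\{1,\dots,M\}$. In a first experiment, draw $\tau$ uniformly once and let $f_2=U_\tau f_1$. In a second, let $f_2=m_J+\zeta_2v_J$, so that every stitcher has error above $3\eps/2$. A valid test accepts the first and rejects the second. Given $n$ distinct indices $J$, the samples have the same law in both experiments. Their total variation distance is therefore at most $n^2/(2M)$. It must be at least $1/3$, so $n\ge\eps\sqrt{N/6}$.

\emph{The lower bounds for learning.} Use the first experiment, with labels $y=g(f_2)$, for which the best stitched model has risk zero. If $n\le M/2$, the index $J$ of a new point is absent from the sample with probability at least $1/2$. In that case $\tau_J$ is uniform given everything the learner has seen. Averaged over $\tau$, its squared error is thus at least $\frac12(3\eps/2)^2>\eps^2$. Hence both $n_{\rm pair}(\eps)$ and $n_{\rm label}(\eps)$ exceed $\eps^2N/8$.
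\end{proof}

The powers of the index agree in the first three lines of the theorem. In the last line, both powers occur.

\begin{lem}\label{lem:quadratic}
The identity head has $k_g(\gamma)=d$ for $\gamma<2$, and $n_{\rm label}(\eps)\le\lceil4d/\eps^4\rceil$. On the other hand, there is a universal $\eps_0>0$ such that, for infinitely many $d$, some scalar head on $\R^d$ has $n_{\rm label}(\eps_0)\ge c\,d^2$.
\end{lem}

\begin{rem}
For the scalar heads of Remark~\ref{rem:examples}, there are pairs with $A\ge1-C/d$ for which every stitcher, linear or not, has error at least $c$. Uniformly in the dimension, kernel alignment is therefore not a stronger notion of similarity than stitching. Centering does not help. In the construction above, the centered kernels also have equal norms of at least $1/2$, and centering cannot increase $\Delta$.
\end{rem}

\begin{rem}
Dimension-free sample complexity is known for Lipschitz networks whose first layer has bounded Frobenius norm \citep{magen}, and it is known to fail under spectral norm bounds alone \citep{golowich,vardi}. Those results concern norm balls. Theorem~\ref{thm:main} applies to each individual head, and identifies its learnability with a purely population-level property.
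\end{rem}

\subsection{Stitching from performance}

We can now join the two implications.

\begin{thm}\label{thm:chain}
Let $\Gamma=\sigma^2I$ and $\mathfrak G<\infty$. With probability at least $1-\eta$, for all $f_1,f_2\in\cF$ with finite $\Omega$, all $(a,W)$-dominated heads $g$ and all labels,
\[
\min_{U\in O(d)}\cR(g\circ U\circ f_1)^{1/2}\le\cR(g\circ f_2)^{1/2}+a+\|W\|_4\Big(\frac{144\,\mathfrak G}{\sigma\eta}\big(\cE(f_1)+\cE(f_2)\big)\Big)^{1/4}.
\]
Conversely, for every head with $k_g(6\eps)\ge1$, there is a class $\{f_1,f_2\}$ with $\mathfrak G\le1$ and $\Omega=0$ such that $\E[\cE(f_1)+\cE(f_2)]\le2\sigma k_g(6\eps)^{-1/2}$, while every stitcher has error above $\eps$.
\end{thm}

\begin{proof}
The bound follows from Theorem~\ref{thm:generic}, Theorem~\ref{thm:upper}(i) and \eqref{eq:risk}. For the converse, use the pair from the lower bound for alignment. It has $\Delta\le2k_g(6\eps)^{-1/2}$ and $\mathfrak G=\Delta/\sqrt{2\pi}\le1$. The sum of the two excess risks is $|G_{f_1}-G_{f_2}|$, whose mean is at most $\sigma\Delta$.
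\end{proof}

These results bear on how models are compared in practice. First, an alignment score becomes a guarantee for stitching when it is combined with the complexity of the receiving head, such as the Schatten-4 norm of its first layer. Second, sample sizes below the dimension are a known difficulty in estimating similarity \citep{pospisil,groger}. Certifying close agreement is easier, since about $\sqrt d$ samples suffice for every head. \citet{kong} found a similar square-root phenomenon for linear regression with isotropic covariates. Third, the two usual ways to fit a stitcher, matching features and minimizing the task loss \citep{csiszarik}, can differ quadratically in sample complexity.

\section{Conclusion}\label{sec:concl}

We related both steps from performance to stitching to quantities from learning theory. For generic similarity tasks, excess risk bounds misalignment in any class, at a price equal to its Gaussian width. Kernel alignment in turn bounds the stitching error for exactly those heads whose stitched models are learnable.

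The results have limits. Theorem~\ref{thm:generic} concerns objectives of the form \eqref{eq:objective} and the layer on which they act, and it does not show that training reaches a small excess risk. The lower bounds in Theorem~\ref{thm:main} hold for each head, but for the least favorable representations. We have not determined the optimal dependence on $\eps$ in that theorem.

\begin{thebibliography}{99}\small
\bibitem[Almud\'evar and Ortega(2026)]{almudevar} Almud\'evar, A. and Ortega, A. (2026). Bridging functional and representational similarity via usable information. arXiv:2601.21568.
\bibitem[arXiv:2612.32444(2026)]{fingerprint} arXiv:2612.32444 (2026). The behavioral fingerprint: a meta universal approximation theorem.
\bibitem[Balestriero and LeCun(2026)]{balestriero} Balestriero, R. and LeCun, Y. (2026). Proving and improving the Platonic representation hypothesis with JEPAs. arXiv:2610.39302.
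\bibitem[Bansal et~al.(2021)]{bansal} Bansal, Y., Nakkiran, P., and Barak, B. (2021). Revisiting model stitching to compare neural representations. \emph{NeurIPS}.
\bibitem[Blais and Seth(2023)]{blais} Blais, E. and Seth, C. (2023). Testing graph properties with the container method. \emph{FOCS}.
\bibitem[Boix-Adser\`a et~al.(2022)]{gulp} Boix-Adser\`a, E., Lawrence, H., Stepaniants, G., and Rigollet, P. (2022). GULP: a prediction-based metric between representations. \emph{NeurIPS}.
\bibitem[Caponnetto and Rakhlin(2006)]{caponnetto} Caponnetto, A. and Rakhlin, A. (2006). Stability properties of empirical risk minimization over Donsker classes. \emph{JMLR}, 7.
\bibitem[Cristianini et~al.(2001)]{cristianini} Cristianini, N., Shawe-Taylor, J., Elisseeff, A., and Kandola, J. (2001). On kernel-target alignment. \emph{NeurIPS}.
\bibitem[Csisz\'arik et~al.(2021)]{csiszarik} Csisz\'arik, A., K\H{o}r\"osi-Szab\'o, P., Matszangosz, \'A., Papp, G., and Varga, D. (2021). Similarity and matching of neural network representations. \emph{NeurIPS}.
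\bibitem[De et~al.(2019)]{de} De, A., Mossel, E., and Neeman, J. (2019). Is your function low-dimensional? \emph{COLT}.
\bibitem[Drusvyatskiy et~al.(2016)]{drusvyatskiy} Drusvyatskiy, D., Ioffe, A., and Lewis, A. (2016). Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.}, 26.
\bibitem[Ge et~al.(2017)]{ge} Ge, R., Jin, C., and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. \emph{ICML}.
\bibitem[Golowich et~al.(2018)]{golowich} Golowich, N., Rakhlin, A., and Shamir, O. (2018). Size-independent sample complexity of neural networks. \emph{COLT}.
\bibitem[Gr\"oger et~al.(2026)]{groger} Gr\"oger, F., Wen, S., and Brbi\'c, M. (2026). Revisiting the Platonic representation hypothesis: an Aristotelian view. arXiv:2602.14486.
\bibitem[HaoChen et~al.(2021)]{haochen} HaoChen, J., Wei, C., Gaidon, A., and Ma, T. (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. \emph{NeurIPS}.
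\bibitem[Harvey et~al.(2024)]{harvey} Harvey, S., Lipshutz, D., and Williams, A. (2024). What representational similarity measures imply about decodable information. arXiv:2411.08197.
\bibitem[Huh et~al.(2024)]{huh} Huh, M., Cheung, B., Wang, T., and Isola, P. (2024). Position: the Platonic representation hypothesis. \emph{ICML}.
\bibitem[Insulla et~al.(2025)]{insulla} Insulla, F., Huang, S., and Rosasco, L. (2025). Towards a learning theory of representation alignment. arXiv:2502.14047.
\bibitem[Kim and Pollard(1990)]{kim} Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.}, 18.
\bibitem[Kong and Valiant(2018)]{kong} Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. \emph{NeurIPS}.
\bibitem[Kornblith et~al.(2019)]{kornblith} Kornblith, S., Norouzi, M., Lee, H., and Hinton, G. (2019). Similarity of neural network representations revisited. \emph{ICML}.
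\bibitem[Lenc and Vedaldi(2015)]{lenc} Lenc, K. and Vedaldi, A. (2015). Understanding image representations by measuring their equivariance and equivalence. \emph{CVPR}.
\bibitem[Magen and Shamir(2023)]{magen} Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.
\bibitem[Maurer(2016)]{maurer} Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. \emph{ALT}.
\bibitem[Mulmuley et~al.(1987)]{mvv} Mulmuley, K., Vazirani, U., and Vazirani, V. (1987). Matching is as easy as matrix inversion. \emph{Combinatorica}, 7.
\bibitem[Pisier(1986)]{pisier} Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Mathematics}, 1206.
\bibitem[Pospisil et~al.(2023)]{pospisil} Pospisil, D., Larsen, B., Harvey, S., and Williams, A. (2023). Estimating shape distances on neural representations with limited samples. arXiv:2310.05742.
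\bibitem[Vardi et~al.(2022)]{vardi} Vardi, G., Shamir, O., and Srebro, N. (2022). The sample complexity of one-hidden-layer neural networks. \emph{NeurIPS}.
\bibitem[Vershynin(2018)]{vershynin} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\bibitem[Wang and Isola(2020)]{wang} Wang, T. and Isola, P. (2020). Understanding contrastive representation learning through alignment and uniformity on the hypersphere. \emph{ICML}.
\bibitem[Xiong et~al.(2026)]{xiong} Xiong, S., Harvey, S., Zavatone-Veth, J., and Williams, A. (2026). Centered kernel distance: dimension-free error bounds for comparing neural representations. arXiv:2611.33447.
\bibitem[Yamins and Nayebi(2026)]{yamins} Yamins, D. and Nayebi, A. (2026). Contravariance theory: strong alignment for minimal solutions to hard tasks. arXiv:2607.08561.
\bibitem[Ziyin and Chuang(2025)]{ziyin} Ziyin, L. and Chuang, I. (2025). Proof of a perfect Platonic representation hypothesis. arXiv:2507.01098.
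\end{thebibliography}

\section{Appendix}

\subsection{Proofs of the lemmas for the upper bounds}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Let $z,z'\in\Sph$, and put $b=\|z-Pz\|$ and $b'=\|z'-Pz'\|$. By symmetry we may assume $b\le b'$. If $b'=0$, let $z''=z$. Otherwise let $z''=Pz+(b/b')(z'-Pz')$. In both cases $z''\in\Sph$ and $Pz''=Pz$. Since $(b'-b)^2\le b'^2-b^2=\|Pz\|^2-\|Pz'\|^2$, we have
\[
\|z''-z'\|^2=\|P(z-z')\|^2+(b'-b)^2\le2\ip{Pz}{P(z-z')}\le2\|P(z-z')\|.
\]
Comparing $g(z)$ and $g(z')$ with $g(z'')$ gives
\[
\|g(z)-g(z')\|\le\gamma+\sqrt{2\|P(z-z')\|}\le2\gamma+\frac{\|P(z-z')\|}{2\gamma}.
\]

For the second claim, let $P$ project onto the right singular vectors of $W$ whose singular values exceed $\gamma/2$. Its rank is at most $(2\|W\|_p/\gamma)^p$. If $Pz=Pz'$, then $\|W(z-z')\|\le(\gamma/2)\|z-z'\|\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:procrustes}]
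A Procrustes rotation exists by the polar decomposition. Put $v=UZ_1+Z_2$ and $r=UZ_1-Z_2$, and let $\Sigma_v,\Sigma_r$ be their second moment matrices. By the choice of $U$, the matrix $B=\E rv^T$ is symmetric, and $\Sigma_v-\Sigma_r=4\,\E[UZ_1Z_2^T]\succeq0$. We have
\[
\ip{Z_1}{Z_1'}-\ip{Z_2}{Z_2'}=\tfrac12\big(\ip v{r'}+\ip r{v'}\big).
\]
The second moment of this variable is $\frac12\Tr(\Sigma_v\Sigma_r)+\frac12\Tr(B^2)$, which is at least $\frac12\|\Sigma_r\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:removal}]
We let the first half of the sample define a shrinking set, in the spirit of the container method in property testing \citep{blais}. We use one standard fact. If $Y_1,\dots,Y_m\in[0,b]$ are adapted to a filtration, then with probability at least $1-e^{-L}$,
\begin{equation}\label{eq:chernoff}
\sum_i\E[Y_i\mid\text{past}]\le2\sum_iY_i+2bL .
\end{equation}
Indeed, $e^{-y}\le1-y/2$ on $[0,1]$. So $\exp\big(b^{-1}\sum_i(\frac12\E[Y_i\mid\text{past}]-Y_i)\big)$ has mean at most one, and Markov's inequality applies.

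Let $H$ be the infimum of $\iint_{E\times E}h$ over the sets with $\mu(E^c)\le18L/m$. It suffices to show that $H<(11S+22L)/m^2$ with the stated probability. Put $b=m^2H/(11L)$, which is deterministic. If $b<2$ there is nothing to prove, so assume $b\ge2$. For $0\le i\le m$, define
\[
\phi_i(x)=\sum_{l\le i}h(x^l,x),\qquad E_i=\{\phi_i\le b-1\},\qquad D_i(x)=\int_{E_i}h(x,x')\,d\mu(x').
\]
The sets $E_i$ and the functions $D_i$ decrease with $i$. The increment $(\phi_i\wedge b)-(\phi_{i-1}\wedge b)$ is nonnegative, and it equals $h(x^i,\cdot)$ on $E_{i-1}$. Integrating and summing gives
\[
\sum_{i\le m}D_{i-1}(x^i)\le\int(\phi_m\wedge b)\,d\mu .
\]
Apply \eqref{eq:chernoff} to the variables $\phi_m(x^{m+j})\wedge b$. Apply it again, with $b/m$ in place of $b$, to the variables $D_{i-1}(x^i)\wedge(b/m)$. With probability at least $1-2e^{-L}$,
\[
m\int(\phi_m\wedge b)\,d\mu\le2S+2bL,\qquad m\int\Big(D_m\wedge\frac bm\Big)d\mu\le2\int(\phi_m\wedge b)\,d\mu+\frac{2bL}m .
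\]

Suppose that this event holds and that $S\le bL$. Then $\int(\phi_m\wedge b)\le4bL/m$ and $\int(D_m\wedge\frac bm)\le10bL/m^2$. Since $b-1\ge b/2$, Markov's inequality gives $\mu(E_m^c)\le8L/m$ and $\mu(D_m>b/m)\le10L/m$. The set $E=E_m\cap\{D_m\le b/m\}$ therefore has $\mu(E^c)\le18L/m$, and
\[
H\le\iint_{E\times E}h\le\int_ED_m\,d\mu\le\frac{10bL}{m^2}=\frac{10}{11}H .
\]
This contradicts $H>0$. On the event above we thus have $S>bL$, that is, $H<11S/m^2$.
\end{proof}

\subsection{Proofs of the lemmas for the lower bounds}

\begin{proof}[Proof of Lemma~\ref{lem:cube}]
(i) Suppose $v_1,\dots,v_{j-1}$ have been chosen and $j\le N$. The projection $P$ onto their span has rank less than $k_g(\gamma)$. So there are unit vectors $z,z'$ with $Pz=Pz'$ and $\|g(z)-g(z')\|>\gamma$. Put $m_j=(z+z')/2$ and $v_j=(z-z')/2$. Then $v_j$ is nonzero and orthogonal to its predecessors. Also $\ip{m_j}{v_j}=0$ and $\|m_j\|^2+\|v_j\|^2=1$.

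(ii) Start from the vectors in (i). Since $N\ge1$ and $g$ is $1$-Lipschitz, we have $\gamma<2$. Let $p=\gamma^2/64$ and $u_i=v_i/\|v_i\|$. Form a set $I$ by keeping each index independently with probability $p$, and put $b_j=\sum_{i\in I}\ip{m_j}{u_i}^2$. By Bessel's inequality, $\E b_j\le p\|m_j\|^2$. Since $\ip{m_j}{u_j}=0$, the variable $b_j$ is independent of the event $j\in I$. By Markov's inequality, the set
\[
I'=\{j\in I:\ b_j\le2p\|m_j\|^2\}
\]
has expected size at least $pN/2$. Fix an outcome with $|I'|\ge pN/2=\gamma^2N/128$.

Let $Q$ project onto the span of $\{v_i:i\in I'\}$. For $j\in I'$, let $m_j'$ be the vector $m_j-Qm_j$ rescaled to length $\|m_j\|$, with $m_j'=0$ if $m_j=0$. When $m_j\ne0$, the angle $\theta$ between $m_j$ and $m_j'$ is acute and satisfies $\sin^2\theta\le2p<1$. Thus
\[
\|m_j-m_j'\|^2\le2(1-\cos\theta)\le2\sin^2\theta\le\gamma^2/16 .
\]
Each $m_j'$ is orthogonal to all $v_i$ with $i\in I'$, so $m_j'\pm v_j$ are unit vectors. Each endpoint has moved by at most $\gamma/4$. Hence $g$ still varies by more than $\gamma/2$ along each chord.
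\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:quadratic}]
Consider the identity head. If $P\ne I$, a unit vector in its null space and the opposite vector show that $P$ fails for $\gamma<2$. The loss $\|Uz-y\|^2$ depends on $U$ only through $-2\ip{U}{yz^T}_F$, and $\|U\|_F=\sqrt d$. By the Cauchy--Schwarz inequality, empirical risk minimization has expected excess risk at most $2\sqrt{d/n}$.

For the second claim we prescribe the values of a Lipschitz function on separated points, a device also used by \citet{magen}. Let $m$ be large and $D=32m$. For each $i\le m$ and $\zeta\in\{\pm1\}^m$, draw $c_i(\zeta)$ independently and uniformly from $\{\pm D^{-1/2}\}^D$. By Hoeffding's inequality, all these unit vectors are at mutual distance at least $1$, except with probability $m^24^me^{-4m}$.

For a matrix $\tau\in\{\pm1\}^{m\times m}$ with rows $\tau_i$, let $B_\tau$ be the $D\times m$ matrix with columns $c_i(\tau_i)$. Its entries are independent, so there is a universal $\kappa\ge1$ such that its spectral norm is at most $\kappa$ with probability at least $1-2e^{-m}$ \citep[Theorem~4.4.5]{vershynin}. Call $\tau$ good in that case. For large $m$, we can fix separated vectors $c_i(\zeta)$ for which at least $99\%$ of all $\tau$ are good.

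Let $d=34m$ and $\R^d=\R^D\times\R^m\times\R^m$. For good $\tau$, the map
\[
(0,u,v)\mapsto\big(B_\tau u/\kappa,\ (I-B_\tau^TB_\tau/\kappa^2)^{1/2}u,\ v\big)
\]
is a linear isometry, and it extends to some $U_\tau\in O(d)$. Put $\beta=1/(2\sqrt2\,\kappa)$. We define a head that ignores the middle block by $g(0)=0$ and
\[
g\Big(\frac{c_i(\zeta)}{\sqrt2\,\kappa},\ \cdot\ ,\ \frac{e_j}{\sqrt2}\Big)=\beta\,\zeta_j .
\]
In the first and third blocks, the prescribed points are at mutual distance at least $2\beta$. So these values extend to a $1$-Lipschitz function. For $z_{ij}=(0,e_i,e_j)/\sqrt2$ and good $\tau$, we have $g(U_\tau z_{ij})=\beta\tau_{ij}$.

Let $f_1$ be uniform on the points $z_{ij}$, with labels $\beta\tau_{ij}$ for a uniformly random $\tau$. Clipping a learner's predictions to $[-\beta,\beta]$ can only reduce its risk. With $n\le m^2/2$ examples, a new point is unseen with probability at least $1/2$, so the average risk is at least $\beta^2/2$. The matrices that are not good contribute at most $4\beta^2/100$. Some good $\tau$ therefore gives risk above $\beta^2/4$, while $g\circ U_\tau$ has risk zero. Hence $n_{\rm label}(\beta/2)>m^2/2$.
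\end{proof}

\end{document}
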